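\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\arcoth}{arcoth}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries When Is a Forward Step a Backward Step?\\
Moreau Envelopes on Open Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
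\maketitle

\begin{abstract}
\noindent
A convex function with a Lipschitz continuous gradient on a Hilbert
space is a Moreau envelope, and so a short gradient step is a proximal
step. We determine what remains of this fact when the function is
defined only on a proper open convex subset, in dimension at least two.
All functions with Hessian bounds $[\alpha,\beta]$ on such a set extend
to the whole space with bounds $[a,b]\supset[\alpha,\beta]$ if and only if
\[
\ln\frac{(b-\alpha)(\beta-a)}{(b-\beta)(\alpha-a)}
\leq 4\,\frac{b-a}{\beta-\alpha},
\]
whatever the set. Without strong convexity, a generic convex function
with a Lipschitz continuous gradient is not the restriction of any
Moreau envelope. If the set is bounded, there is always a convex
extension with a log-Lipschitz gradient. We find its optimal modulus of
continuity, including the leading constant, in terms of the shape of
the set.
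\end{abstract}

\noindent
\textbf{2020 Mathematics Subject Classification:}\\
Primary 26B25, 47H09; Secondary 46C05, 52A41, 54C20, 90C25.

\noindent
\textbf{Key Words:}\\
Baillon-Haddad theorem, Bregman distance, convex extension,
forward-backward splitting, log-Lipschitz gradient, Moreau envelope,
proximity operator.

\section{Introduction}

In this paper $\HH$ denotes a real Hilbert space of dimension at least
two, $C$ a nonempty open convex subset of $\HH$, and
$q=\frac12\|\cdot\|^2$. Given real numbers $\alpha<\beta$, we set
\begin{equation}
\FF_{\alpha,\beta}(C)=\big\{f\colon C\to\RR\mid
f\text{ is continuous, and $f-\alpha q$ and $\beta q-f$ are convex}\big\}.
\end{equation}
Building on work of Moreau \cite{More65}, Bauschke and Combettes
enlarged the Baillon-Haddad theorem \cite{Bail77} to the following
description of $\FF_{0,\beta}(\HH)$.

\begin{theorem}{\rm\cite[Theorem~2.1]{Baus10}}
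\label{t:BC}
For a continuous convex function $F\colon\HH\to\RR$ and $\beta>0$, the
following are equivalent.
\begin{enumerate}
\item\label{BCi} $F$ has a $\beta$-Lipschitz continuous gradient.
\item\label{BCii} $\beta q-F$ is convex.
\item\label{BCiii} $F^*$ is $1/\beta$-strongly convex.
\item\label{BCiv} $F$ is a Moreau envelope of index $1/\beta$.
\item\label{BCv} $F$ is differentiable and $\Id-\nabla F/\beta$ is a
proximity operator.
\item\label{BCvi} $F$ has a $1/\beta$-cocoercive gradient.
\end{enumerate}
\end{theorem}

They inferred from \ref{BCv} that forward-backward splitting is a form of
backward-backward splitting \cite[Remark~2.2(c)]{Baus10}. They also
proved \ref{BCi}$\Leftrightarrow$\ref{BCvi} for $C^2$ functions on open
convex sets. P\'erez-Aros and Vilches removed the second order
assumption (see also \cite{Wach22}).

\begin{theorem}{\rm\cite[Theorem~3.1]{Pere21}}
\label{t:PV}
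Conditions \ref{BCi}, \ref{BCii}, and \ref{BCvi} remain equivalent for a
continuous convex function on $C$.
\end{theorem}

The other conditions behave differently. Drori \cite{Dror18} constructed
a piecewise quadratic function of class $\FF_{0,1}$ on a half-plane that
has no extension in $\FF_{0,1}(\RR^2)$. Thus \ref{BCiv} and \ref{BCv}
can fail with the constant $\beta$. This leaves room for them to hold
with another constant, or on other sets, and it leads to our question:
\emph{for which sets $C$ and which step sizes $\gamma$ is the forward
step $\Id-\gamma\nabla f$ always the restriction of a proximity
operator?}

This is an extension problem. Individual functions that extend with a
given Lipschitz constant for the gradient were characterized by Wells
\cite{Well73} and Le Gruyer \cite{LeGr09}, and in the convex case in
\cite{Azag17a,Tayl17}. Other moduli of continuity are treated in
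\cite{Azag18,Azag17b,Deck25}. These theorems assume an inequality between
pairs of points, whereas we need to know which inequalities are forced by
Hessian bounds on $C$. Results in this direction appear in
\cite{Dror18,LeGr15}, but to our knowledge the optimal loss was not known
for any $C\neq\HH$.

In Section~\ref{sec:2} we find exactly which Hessian bounds can be
guaranteed for an extension. The answer is the same for all $C\neq\HH$.
It shows that the critical step size for $\FF_{\alpha,\beta}(C)$ is
asymptotic to $4/(\beta\ln(\beta/\alpha))$ for large $\beta/\alpha$, and
that no step size works when $\alpha=0$. In Section~\ref{sec:3} we show
that the obstruction is local and generic, and we determine the best
regularity of a convex extension when $\alpha=0$. There the answer does
depend on $C$.

\medskip
{\bfseries Notation and background.}
Differentiability is in the sense of Fr\'echet, and $B(z;r)$ is an open
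ball. For $\varphi$ in the class $\Gamma_0(\HH)$ of proper lower
semicontinuous convex functions, the Moreau envelope of index $\gamma>0$
is $\env_\gamma\varphi=\inf_y(\varphi(y)+q(\cdot-y)/\gamma)$, and
$\prox_\varphi=\Id-\nabla\env_1\varphi$. An operator $T$ is
$1/\beta$-cocoercive if $\|Tx-Ty\|^2\leq\beta\scal{x-y}{Tx-Ty}$ for all
$x$ and $y$. For a differentiable function $f$, convex or not, we write
\[
D_f(x,y)=f(x)-f(y)-\scal{x-y}{\nabla f(y)}.
\]
By Theorem~\ref{t:PV}, members of $\FF_{\alpha,\beta}(C)$ are
differentiable. Applying that theorem to $(f+q)/2$ shows that
$\FF_{-1,1}(C)$ consists of the functions with a nonexpansive gradient.
We also recall that a Lipschitz curve in $\HH$ is differentiable almost
everywhere and is the integral of its derivative.

\section{A sharp extension theorem}
\label{sec:2}

We first record the extension criterion that we shall use. The
construction in \ref{p:exti} is that of Azagra, Le Gruyer, and Mudarra
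\cite{Azag18}, and \ref{p:extii} is a standard argument. Proofs are
included because the constants matter.

\begin{proposition}
\label{p:ext}
Let $f\colon C\to\RR$ be differentiable.
\begin{enumerate}
\item\label{p:exti}
Let $\psi\colon[0,+\infty[\,\to[0,+\infty[$ be concave and nondecreasing,
with $\psi(0)=0$. Suppose that
$t\|\nabla f(x)-\nabla f(y)\|\leq D_f(x,y)+\psi(t^2)$ for all $x,y\in C$
and $t\geq0$. Then $f$ has a continuous convex extension
$F\colon\HH\to\RR$ such that
\begin{equation}
\label{e:second}
(\forall z\in\HH)(\forall h\in\HH)\quad
F(z+h)+F(z-h)-2F(z)\leq2\psi(\|h\|^2).
\end{equation}
\item\label{p:extii}
Suppose that $f$ is convex, and let $x,y\in C$, $t\geq0$, and $M\in\RR$.
If every $u$ with $\|u-x\|=t$ lies in $C$ and satisfies $D_f(u,x)\leq M$,
then $t\|\nabla f(x)-\nabla f(y)\|\leq D_f(x,y)+M$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $y\in C$, set $T_y=f(y)+\scal{\cdot-y}{\nabla f(y)}$. Then
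\begin{equation}
\label{e:three}
T_x(u)-T_y(u)=D_f(x,y)+\scal{u-x}{\nabla f(x)-\nabla f(y)}.
\end{equation}

\ref{p:exti}: Set $G=\inf_{x\in C}(T_x+\psi(\|\cdot-x\|^2))$. Let $F(z)$
be the infimum of $\sum_i\lambda_iG(z_i)$ over all finite convex
combinations $z=\sum_i\lambda_iz_i$. By \eqref{e:three} and the
hypothesis, $T_y\leq F\leq G$ for every $y\in C$, while $G\leq f$ on $C$.
Hence the convex function $F$ is finite and extends $f$. It is bounded
above on bounded sets, and therefore continuous. Since $\psi$ is concave
and subadditive,
\[
\psi(\|z+h\|^2)+\psi(\|z-h\|^2)\leq2\psi(\|z\|^2+\|h\|^2)
\leq2\psi(\|z\|^2)+2\psi(\|h\|^2).
\]
So each function in the infimum defining $G$ satisfies \eqref{e:second},
and hence so does $G$. Translating all the points $z_i$ by $\pm h$ gives
\eqref{e:second} for $F$.

\ref{p:extii}: For such $u$ we have $T_y(u)\leq f(u)\leq T_x(u)+M$.
Minimize the right-hand side of \eqref{e:three} over these $u$.
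\end{proof}

Taking $\psi(t^2)=M=Lt^2/2$, where $L>0$, we recover the criterion of
\cite{Azag17a}: $f$ has an extension in $\FF_{0,L}(\HH)$ if and only if
\begin{equation}
\label{e:CW}
(\forall x\in C)(\forall y\in C)\quad
\|\nabla f(x)-\nabla f(y)\|^2\leq2LD_f(x,y).
\end{equation}
It is convenient to rewrite this. For $c\in\RR$ and $R>0$, set
\begin{equation}
\label{e:J}
J^{c,R}_f(x,y)=\frac{\|\nabla f(x)-\nabla f(y)+c(x-y)\|^2}{R}
+2\big(D_f(y,x)-D_f(x,y)\big)-R\|x-y\|^2.
\end{equation}
This quantity is unchanged when an affine function is added to $f$, and
it is strictly decreasing in $R$ when $x\neq y$. Expanding the square
shows that
\begin{equation}
\label{e:Jg}
RJ^{c,R}_f(x,y)=\|\nabla g(x)-\nabla g(y)\|^2-4RD_g(x,y),
\quad\text{where}\quad g=f+(R+c)q.
\end{equation}
Consequently,
\begin{equation}
\label{e:crit}
f\text{ has an extension in }\FF_{-R-c,R-c}(\HH)
\quad\Leftrightarrow\quad J_f^{c,R}\leq0\text{ on }C\times C.
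\end{equation}

All our lower bounds come from one function, built from the proximity
operator of the logarithmic barrier.

\begin{example}
\label{ex:W}
For $\xi\in\RR$ and $\eta>0$, set
\begin{equation}
W(\xi,\eta)=\max_{s>0}\big(\xi s+\eta\ln s-s^2/2\big).
\end{equation}
The maximum is attained at
$s=\prox_{-\eta\ln}\xi=(\xi+\sqrt{\xi^2+4\eta})/2$, the positive solution
of $\xi=s-\eta/s$. Hence
\begin{equation}
\label{e:W}
\nabla W(\xi,\eta)=(s,\ln s)\quad\text{and}\quad
\nabla^2W(\xi,\eta)=\frac{1}{s^2+\eta}
\begin{pmatrix}s^2&s\\ s&1\end{pmatrix}.
\end{equation}
The eigenvalues of the Hessian are $0$ and $(s^2+1)/(s^2+\eta)$, so $W$
is of class $\FF_{0,1}$ on the half-plane $\eta>1$. If $s'$ corresponds
to $(\xi',\eta')$, then
\begin{equation}
\label{e:DW}
D_W\big((\xi,\eta),(\xi',\eta')\big)
=\frac{(s-s')^2}{2}+\eta\Big(\frac{s'}{s}-1+\ln\frac{s}{s'}\Big).
\end{equation}
Given orthonormal vectors $e_1$ and $e_2$ in $\HH$, we shall write
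\begin{equation}
\label{e:w}
w(x)=W\big(\scal{x}{e_1},1+\scal{x}{e_2}\big)
\quad\text{for}\quad\scal{x}{e_2}>-1.
\end{equation}
\end{example}

For $c\in\RR$, the function $R\mapsto\arcoth(R+c)+\arcoth(R-c)-2R$
decreases strictly from $+\infty$ to $-\infty$ on $]1+|c|,+\infty[$.
Let $R_c$ be its zero. As in \cite{Dror18}, we now propagate local
information along a segment. The point is to do so with a weight for
which nothing is lost.

\begin{proposition}
\label{p:segment}
Let $c\in\RR$ and $R=R_c$. Then $J_f^{c,R}\leq0$ on $C\times C$ for every
$f\in\FF_{-1,1}(C)$. Moreover, there exist distinct points
$x,y\in\RR e_1$ such that $J^{c,R}_{2w-q}(x,y)=0$.
\end{proposition}
\begin{proof}
The addition formula for $\coth$ gives
\begin{equation}
\label{e:Rc}
1+R^2-c^2=2R\coth2R=R\coth R+R\tanh R,
\end{equation}
that is, $c^2=(R\tanh R-1)(R\coth R-1)$. Set $k=c/(R\coth R-1)$. Then
\begin{equation}
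\label{e:k}
k^2=\frac{R\tanh R-1}{R\coth R-1}<1,
\end{equation}
so $k=\tanh u_0$ for some $u_0\in\RR$. Set $m=R/(\cosh u_0\sinh R)$, and
define $p$, $u$, and $\omega$ on $[0,1]$ by
\[
p(t)=c+R(2t-1),\qquad m\sinh u(t)=k+p(t),\qquad\omega(t)=m\cosh u(t).
\]
Since $m\sinh(u_0\pm R)=kR\coth R\pm R=k+c\pm R$, the function $u$
increases from $u_0-R$ to $u_0+R$. Moreover $\omega u'=2R$. Thus
$dt/\omega=du/(2R)$ is a probability measure, and the mean of $m\sinh u$
for this measure is $m\sinh u_0\sinh R/R=k$. Therefore
$\int_0^1p\,dt/\omega=0$ and, by \eqref{e:k} and \eqref{e:Rc},
\begin{equation}
\label{e:moment}
\int_0^1(\omega^2+p^2)\frac{dt}{\omega}
=\frac{m^2}{2R}\int_{u_0-R}^{u_0+R}\cosh2u\,du-k^2
=(1+k^2)R\coth R-k^2=R^2-c^2.
\end{equation}

Now let $f\in\FF_{-1,1}(C)$ and $x,y\in C$. Set $h=x-y$,
$\Delta=\nabla f(x)-\nabla f(y)$, and
$v(t)=\frac{d}{dt}\nabla f(y+th)$. Then $\|v\|\leq\|h\|$ almost
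everywhere, and
\[
\Delta=\int_0^1(\omega v-ph)\frac{dt}{\omega},\qquad
D_f(y,x)-D_f(x,y)=\int_0^1(2t-1)\scal{h}{v}\,dt.
\]
Jensen's inequality and \eqref{e:moment} yield
\begin{align}
\|\Delta\|^2&\leq\int_0^1\|\omega v-ph\|^2\frac{dt}{\omega}
\leq(R^2-c^2)\|h\|^2-2\int_0^1p\scal{h}{v}\,dt\label{e:jensen}\\
&=(R^2-c^2)\|h\|^2-2c\scal{h}{\Delta}-2R\big(D_f(y,x)-D_f(x,y)\big),\notag
\end{align}
which says that $J_f^{c,R}(x,y)\leq0$.

Finally, take $f=2w-q$, $x=2\sinh(u_0+R)e_1$, and $y=2\sinh(u_0-R)e_1$.
Then $h=(4R/m)e_1$ and $y+th=2\sinh u(t)\,e_1$. At this point
$s=\exp u(t)$ in \eqref{e:W}, so
$\nabla f(y+th)=2\cosh u(t)\,e_1+2u(t)e_2$. Hence
$\omega v=4R(\sinh u\,e_1+e_2)$. It follows that $\|v\|=\|h\|$ and that
$\omega v-ph=kh+4Re_2$ is constant. Both inequalities in
\eqref{e:jensen} are therefore equalities.
\end{proof}

The next observation allows us to place this configuration in an
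arbitrary set.

\begin{proposition}
\label{p:flat}
For $z$ in a dense subset of $\bdry C$, there exist orthonormal vectors
$e_1,e_2$ and a vector $d$ such that $\scal{\cdot-z}{e_2}>0$ on $C$ and,
for all $\xi\in\RR$ and $\sigma>0$, we have
$z+\tau(\xi e_1+\sigma d)\in C$ for all sufficiently small $\tau>0$.
\end{proposition}
\begin{proof}
Let $z_0\in\bdry C$ and $x_0\in C$, and let $P$ be a two-dimensional
affine subspace through these points. Near $z_0$, and in suitable
coordinates, $C\cap P$ is the strict epigraph of a convex function of one
variable. Hence its relative boundary has a tangent line $z+\RR e_1$,
with $\|e_1\|=1$, at points $z$ arbitrarily close to $z_0$. This line
misses $C$, and separating it from $C$ provides $e_2$. Set $d=x_0-z$.
Then $\xi e_1+\sigma d$ points strictly to the inner side of the tangent
line, which gives the last assertion.
\end{proof}

Here is the main result of this section. The left-hand side of
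\eqref{e:main} is read as $+\infty$ if $a=\alpha$ or $b=\beta$.

\begin{theorem}
\label{t:main}
Suppose that $C\neq\HH$, and let $a\leq\alpha<\beta\leq b$ be real
numbers. Then the following are equivalent.
\begin{enumerate}
\item\label{t:maini}
Every $f\in\FF_{\alpha,\beta}(C)$ has an extension in $\FF_{a,b}(\HH)$.
\item\label{t:mainii}
For every $f\in\FF_{\alpha,\beta}(C)$, the function $f-aq$ is the
restriction of a Moreau envelope of index $1/(b-a)$.
\item\label{t:mainiii}
We have
\begin{equation}
\label{e:main}
\ln\frac{(b-\alpha)(\beta-a)}{(b-\beta)(\alpha-a)}
\leq4\,\frac{b-a}{\beta-\alpha}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:maini}$\Leftrightarrow$\ref{t:mainii}: This follows from
Theorem~\ref{t:BC}.

For the rest, set
\begin{equation}
\label{e:normal}
R=\frac{b-a}{\beta-\alpha}\quad\text{and}\quad
c=\frac{\alpha+\beta-a-b}{\beta-\alpha}.
\end{equation}
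Then $R\geq1+|c|$, and $f\mapsto(2f-(\alpha+\beta)q)/(\beta-\alpha)$ maps
$\FF_{\alpha,\beta}$ onto $\FF_{-1,1}$ and $\FF_{a,b}$ onto
$\FF_{-R-c,R-c}$. By \eqref{e:crit}, \ref{t:maini} means that
$J_f^{c,R}\leq0$ for every $f\in\FF_{-1,1}(C)$. The left-hand side of
\eqref{e:main} equals $2\arcoth(R-c)+2\arcoth(R+c)$, so \ref{t:mainiii}
means that $R\geq R_c$.

\ref{t:mainiii}$\Rightarrow$\ref{t:maini}:
By Proposition~\ref{p:segment}, $J_f^{c,R}\leq J_f^{c,R_c}\leq0$.

\ref{t:maini}$\Rightarrow$\ref{t:mainiii}:
Suppose that $R<R_c$, and take $z,e_1,e_2,d$ as in
Proposition~\ref{p:flat}. By Proposition~\ref{p:segment} and strict
monotonicity in $R$, $J^{c,R}_{2w-q}$ is positive at some pair of points
of $\RR e_1$. Translate both points by $\sigma d$, with $\sigma>0$ small.
By continuity, we obtain $x,y\in\RR e_1+\sigma d$ such that
\begin{equation}
\label{e:bad}
J^{c,R}_{2w-q}(x,y)>0.
\end{equation}
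For $\tau>0$, the function $w_\tau=\tau^2w((\cdot-z)/\tau)$ belongs to
$\FF_{0,1}(C)$, so $2w_\tau-q\in\FF_{-1,1}(C)$. When $\tau$ is small,
$z+\tau x$ and $z+\tau y$ lie in $C$, and
$J^{c,R}_{2w_\tau-q}(z+\tau x,z+\tau y)=\tau^2J^{c,R}_{2w-q}(x,y)>0$.
\end{proof}

The case $a=0$ answers the question raised in the introduction.

\begin{corollary}
\label{c:step}
Suppose that $C\neq\HH$, and let $0\leq\alpha<\beta$ and $\gamma>0$.
Then the following are equivalent.
\begin{enumerate}
\item\label{c:i}
For every $f\in\FF_{\alpha,\beta}(C)$, $\Id-\gamma\nabla f$ is the
restriction of a proximity operator.
\item\label{c:ii}
Every $f\in\FF_{\alpha,\beta}(C)$ is the restriction of a Moreau envelope
of index $\gamma$.
\item\label{c:iii}
For every $f\in\FF_{\alpha,\beta}(C)$ and all $x,y\in C$,
$D_f(x,y)\geq\gamma q(\nabla f(x)-\nabla f(y))$.
\item\label{c:iv}
$\alpha>0$ and $\gamma\leq1/L$, where $L$ is the unique solution in
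$]\beta,+\infty[$ of
\begin{equation}
\label{e:L}
\ln\frac{\beta}{\alpha}+\ln\frac{L-\alpha}{L-\beta}
=\frac{4L}{\beta-\alpha}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:i}$\Leftrightarrow$\ref{c:ii}: For $\varphi\in\Gamma_0(\HH)$, we
have $\Id-\gamma\nabla f=\prox_{\gamma\varphi}$ on $C$ if and only if
$f-\env_\gamma\varphi$ is constant on $C$. The constant can be absorbed
into $\varphi$.

\ref{c:ii}$\Leftrightarrow$\ref{c:iii}: Combine Theorem~\ref{t:BC} and
\eqref{e:CW}.

\ref{c:ii}$\Leftrightarrow$\ref{c:iv}: If $1/\gamma<\beta$, both fail
(take $f=\beta q$). Otherwise apply Theorem~\ref{t:main} with $a=0$ and
$b=1/\gamma$, noting that the left-hand side of \eqref{e:L} decreases
from $+\infty$ as $L$ increases from $\beta$.
\end{proof}

\begin{remark}
We point out several consequences.
\begin{itemize}
\item[(a)]
In \eqref{e:L}, $L/\beta=\frac14\ln(\beta/\alpha)+o(1)$ as
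$\beta/\alpha\to+\infty$. Consider the iteration
$x_{n+1}=\prox_{\gamma g}(x_n-\gamma\nabla f(x_n))$, where $C\neq\HH$
contains $x_0$ and the domain of $g\in\Gamma_0(\HH)$. Its forward step is
a backward step for all $f\in\FF_{\alpha,\beta}(C)$ precisely when
$\gamma\leq1/L$. The usual step size $1/\beta$ is never in this range.
\item[(b)]
Take $\alpha=-\beta$ and $a=-b$. Then every function on $C$ with a
$\beta$-Lipschitz continuous gradient extends to a function on $\HH$ with
a $\kappa\beta$-Lipschitz continuous gradient, where
\[
\kappa\tanh\kappa=1,\qquad\kappa=1.1996\ldots,
\]
and $\kappa$ is optimal for every $C\neq\HH$. This is the sharp
comparison, on convex sets, of the two constants studied in
\cite{LeGr15}.
\item[(c)]
Inequality \eqref{e:main} can be satisfied with $a$ arbitrarily close to
$\alpha$, and also with $b$ arbitrarily close to $\beta$. Hence
$f\colon C\to\RR$ belongs to $\FF_{\alpha,\beta}(C)$ \emph{if and only
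if} $f-aq$ is the restriction of a Moreau envelope of index $1/(b-a)$
whenever $a<\alpha$ and $b>\beta$ satisfy \eqref{e:main}. In this form,
Theorem~\ref{t:BC}\ref{BCiv} can be added to Theorem~\ref{t:PV}.
\end{itemize}
\end{remark}

\section{The regularity of convex extensions}
\label{sec:3}

When $\alpha=0$, Corollary~\ref{c:step} provides a bad function for each
step size. We shall see that one function is bad for all step sizes, even
locally, and then measure how much regularity is lost. Both results rest
on the following device for inserting one function into another.

\begin{proposition}
\label{p:insert}
For every $\varepsilon\in\,]0,1[$ there exists $\rho>0$ with the
following property. For all $f,g\in\FF_{0,1}(C)$ and $z\in C$, there
exists $\tilde f\in\FF_{0,1}(C)$ such that $\tilde f-(1-\varepsilon)g$ is
affine on $C\cap B(z;\rho)$ and
\begin{equation}
\label{e:close}
(\forall x\in C)\quad
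|\tilde f(x)-(1-\varepsilon)f(x)|\leq\varepsilon(1+\|x-z\|^2).
\end{equation}
\end{proposition}
\begin{proof}
If $\rho$ is small enough, there is a smooth function
$\theta\colon[0,+\infty[\,\to[0,1]$, equal to $1$ on $[0,2\rho]$ and to
$0$ on $[\varepsilon,+\infty[$, such that $r|\theta'(r)|$ and
$r^2|\theta''(r)|$ never exceed $\varepsilon/10$. Indeed, it suffices to
take a fixed smooth cutoff function of
$\ln(r/2\rho)/\ln(\varepsilon/2\rho)$. Write $r=\|\cdot-z\|$ and
$\chi=\theta(r)$. Then $r\|\nabla\chi\|\leq\varepsilon/10$ and
$r^2\|\nabla^2\chi\|\leq\varepsilon/10$.

After adding an affine function to $g$, we may assume that $u=g-f$ and
$\nabla u$ vanish at $z$. Since $u\in\FF_{-1,1}(C)$, we have
$\|\nabla u\|\leq r$ and $|u|\leq r^2/2$. Set
\[
\tilde f=(1-\varepsilon)(f+\chi u)+\frac{\varepsilon}{2}k,
\quad\text{where}\quad k=\frac12\max\{r-\rho,0\}^2.
\]
Along a segment in $C$ parametrized by arc length, all these functions
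have Lipschitz continuous derivatives, and almost everywhere
\[
(f+\chi u)''=\big((1-\chi)f''+\chi g''\big)+\big(2\chi'u'+\chi''u\big).
\]
The first term lies in $[0,1]$. The second is at most $\varepsilon/4$ in
absolute value and vanishes where $r\leq2\rho$. In addition,
$0\leq k''\leq1$, and $k''\geq1-\rho/r\geq1/2$ where $r\geq2\rho$. Hence
$0\leq\tilde f''\leq1$, and so $\tilde f\in\FF_{0,1}(C)$. Finally,
$\tilde f=(1-\varepsilon)g$ where $r<\rho$, and \eqref{e:close} follows
from $|\chi u|\leq\varepsilon^2/2$ and $k\leq r^2/2$.
\end{proof}

We give $\FF_{\alpha,\beta}(C)$ the completely metrizable topology of
uniform convergence on bounded subsets of $C$. A property holds for
\emph{generic} $f$ if it holds on a dense $G_\delta$ set. For each
$x\in C$, the map $f\mapsto\nabla f(x)$ is continuous. Indeed, if $u$ is
the difference of two members and $B(x;r)\subset C$, then
$\|\nabla u(x)\|\leq(2/r)\sup_{B(x;r)}|u|+(\beta-\alpha)r/2$. Note also
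that, by \eqref{e:close}, $\tilde f\to f$ as $\varepsilon\downarrow0$,
however $g$ is chosen, provided that $z$ stays in a bounded set.

\begin{theorem}
\label{t:local}
Let $\alpha<\beta$ and let $Z$ be a separable subset of $\bdry C$. Then a
generic $f\in\FF_{\alpha,\beta}(C)$ has the following property. If $U$ is
an open convex set that meets $Z$, if $a\leq\alpha$ and $b\geq\beta$, and
if $f$ agrees on $C\cap U$ with a member of $\FF_{a,b}(U)$, then
\eqref{e:main} holds.
\end{theorem}
\begin{proof}
By an affine change of the function, we may assume that $\alpha=0$ and
$\beta=1$. If \eqref{e:main} fails, it still fails after $a$ is slightly
decreased and $b$ slightly increased. So we need only consider rational
pairs $(a,b)$ violating \eqref{e:main}. For such a pair, define $c$ and
$R<R_c$ by \eqref{e:normal}. For $z_0$ in a countable dense subset of $Z$
and $n\geq1$, consider the closed set
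\[
E=\big\{f\in\FF_{0,1}(C)\mid J^{c,R}_{2f-q}(x,y)\leq0
\text{ for all }x,y\in C\cap B(z_0;1/n)\big\}.
\]

Suppose that $f$ agrees on $C\cap U$ with $F\in\FF_{a,b}(U)$, and choose
$z_0$ and $n$ with $B(z_0;3/n)\subset U$. The function
$g=2F-q+(R+c)q$ lies in $\FF_{0,2R}(U)$. For $x,y\in B(z_0;1/n)$, the
number $t=\|\nabla g(x)-\nabla g(y)\|/(2R)$ is less than $2/n$. Thus
Proposition~\ref{p:ext}\ref{p:extii} applies to $g$ on $U$ with
$M=Rt^2$, and \eqref{e:Jg} shows that $f\in E$.

By Baire's theorem, it remains to show that each of the countably many
sets $E$ has empty interior. Choose $z\in B(z_0;1/n)$ as in
Proposition~\ref{p:flat}, and $x$ and $y$ as in \eqref{e:bad}. For all
small $\varepsilon>0$, we still have
$J^{c,R}_{2(1-\varepsilon)w-q}(x,y)>0$. Given such an $\varepsilon$ and
the corresponding $\rho$, take $\tau$ so small that $z+\tau x$ and
$z+\tau y$ lie in $C\cap B(z_0;1/n)$ and $\tau\|x-y\|<\rho$. For an
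arbitrary $f\in\FF_{0,1}(C)$, apply Proposition~\ref{p:insert} to $f$ and
$w_\tau$ at the point $z+\tau x$. Then
\[
J^{c,R}_{2\tilde f-q}(z+\tau x,z+\tau y)
=\tau^2J^{c,R}_{2(1-\varepsilon)w-q}(x,y)>0.
\]
Hence $\tilde f\notin E$, while $\tilde f\to f$ as
$\varepsilon\downarrow0$.
\end{proof}

\begin{corollary}
Suppose that $C\neq\HH$.
\begin{enumerate}
\item\label{c:loci}
Theorem~\ref{t:main} remains true if, in \ref{t:maini}, $\HH$ is replaced
by any open convex set strictly containing $C$.
\item\label{c:locii}
A generic $f\in\FF_{0,\beta}(C)$ is not the restriction of a Moreau
envelope of any index. If $\HH$ is separable, a generic $f$ has no convex
extension with a Lipschitz continuous gradient near any point of
$\bdry C$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:loci}: Such a set contains a point $z\in\bdry C$; take $Z=\{z\}$.
\ref{c:locii}: Inequality \eqref{e:main} fails for every $b$ when
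$a=\alpha=0$. Take for $Z$ a single point, or $\bdry C$ in the separable
case.
\end{proof}

From now on $C$ is bounded. The \emph{depth} of $x\in C$ in the direction
of a unit vector $\nu$ is $\scal{x}{\nu}-\inf_{y\in C}\scal{y}{\nu}$. The
points of $C$ of depth less than $t>0$ form a \emph{slice} of depth $t$.
Let $\ell(t)$ be the supremum of the diameters of these slices over all
$\nu$, and set
\begin{equation}
\lambda(t)=\max\Big\{0,\ln\frac{\ell(t)}{t}\Big\}.
\end{equation}
The function $\ell$ is nondecreasing and $0<\ell\leq\diam C$. Contracting
two points of a slice towards a point of sufficiently small depth shows
that $\ell(\theta t)\geq\theta\ell(t)$ for $0<\theta<1$. Hence
\begin{equation}
\label{e:slow}
0<s\leq t\quad\Rightarrow\quad
\lambda(t)\leq\lambda(s)\leq\lambda(t)+\ln(t/s).
\end{equation}
In Proposition~\ref{p:flat}, the points $z+\tau(\pm e_1+\sigma d)$ are
$2\tau$ apart and have depth $\tau\sigma\scal{d}{e_2}$ in the direction
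$e_2$. Since $\sigma$ is arbitrary, $\lambda(t)\to+\infty$ as
$t\downarrow0$.

The main result of this section identifies $\beta t\lambda(t)/2$ as the
optimal modulus of continuity for the gradient of a convex extension.

\begin{theorem}
\label{t:log}
Suppose that $C$ is bounded and let $\beta>0$.
\begin{enumerate}
\item\label{t:logi}
Every $f\in\FF_{0,\beta}(C)$ has a differentiable convex extension
$F\colon\HH\to\RR$ such that
\begin{equation}
\label{e:upper}
\|\nabla F(x)-\nabla F(y)\|\leq
\frac{\beta t}{2}\big(6+\sqrt{\lambda(t)}\big)^2
\quad\text{whenever}\quad\|x-y\|=t>0.
\end{equation}
\item\label{t:logii}
For generic $f\in\FF_{0,\beta}(C)$, every differentiable convex extension
$F\colon\HH\to\RR$ satisfies
\begin{equation}
\label{e:lower}
\limsup_{t\downarrow0}\ \sup_{\|x-y\|=t}
\frac{\|\nabla F(x)-\nabla F(y)\|}{t\lambda(t)}\geq\frac{\beta}{2}.
\end{equation}
\end{enumerate}
\end{theorem}
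\begin{proof}
We may assume that $\beta=1$.

\ref{t:logi}: Set $\Lambda=4+\sqrt{\lambda}$. We claim that, for
$x,y\in C$ and $\delta>0$,
\begin{equation}
\label{e:claim}
D_f(x,y)\leq\delta^2\quad\Rightarrow\quad
\|\nabla f(x)-\nabla f(y)\|\leq\delta\Lambda(\delta).
\end{equation}
We may assume that $r=\|x-y\|>0$ and, subtracting an affine function,
that $f(y)=0$ and $\nabla f(y)=0$. Then $f\geq0$ on $C$ and
$f\leq\delta^2$ on $[x,y]$. Set $e=(y-x)/r$, $x_s=x+se$, and
$v(s)=\frac{d}{ds}\nabla f(x_s)$. Cocoercivity gives
$\|v\|^2\leq\scal{e}{v}$. Hence $\|v\|\leq1$ and
\[
\int_0^rs\|v(s)\|^2ds\leq\int_0^rs\scal{e}{v(s)}\,ds=f(x)\leq\delta^2.
\]
Let $S=3\delta\exp\lambda(\delta)$, so that
$S\geq3\ell(\delta)>\ell(2\delta)$. Using $\|v\|\leq1$ up to $\delta$ and
the Cauchy-Schwarz inequality beyond $\delta$, we obtain
\begin{equation}
\label{e:along}
\|\nabla f(x)-\nabla f(x_s)\|\leq\delta+\delta\sqrt{\ln3+\lambda(\delta)}
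\quad\text{for}\quad0\leq s\leq\min\{r,S\}.
\end{equation}
If $r\leq S$, then \eqref{e:claim} follows by taking $s=r$. Otherwise set
$p=x_{S/2}$. We assert that $B(p;\delta)\subset C$. If not, separating a
point of this ball from $C$ gives a direction in which $p$ has depth less
than $\delta$. Then $x$ and $x_S$ both have depth less than $2\delta$,
which contradicts $S>\ell(2\delta)$. Since $f\geq0$ on $B(p;\delta)$,
\[
0\leq f(p)-\delta\|\nabla f(p)\|+\delta^2/2,
\]
and so $\|\nabla f(p)\|\leq3\delta/2$. Together with \eqref{e:along},
this proves \eqref{e:claim}.

Let $\sigma>0$ and apply \eqref{e:claim} with
$\delta^2=D_f(x,y)+\sigma^2$. As $\Lambda$ is nonincreasing, for every
$t\geq0$,
\[
t\|\nabla f(x)-\nabla f(y)\|\leq t\delta\Lambda(\sigma)
\leq D_f(x,y)+\sigma^2+t^2\Lambda(\sigma)^2/4.
\]
Thus Proposition~\ref{p:ext}\ref{p:exti} applies with
$\psi(\tau)=\inf_{\sigma>0}(\sigma^2+\tau\Lambda(\sigma)^2/4)$, and it
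provides a continuous convex extension $F$. We have
$\psi(t^2)\leq t^2(1+\Lambda(t)^2/4)=o(t)$ as $t\downarrow0$, so $F$ is
differentiable by \eqref{e:second}.

Now let $x,h\in\HH$ with $\|h\|=t>0$, and set
$d_j=2^jD_F(x+2^{-j}h,x)$. Then $d_j\to0$, and \eqref{e:second} gives
$d_{j-1}-d_j\leq2^j\psi(4^{-j}t^2)$. By \eqref{e:slow},
$\Lambda(2^{-j}t)\leq\Lambda(t)+\sqrt j$. Summing, and using Minkowski's
inequality with $\sum_{j\geq1}2^{-j}j=2$, we get
\[
\frac{D_F(x+h,x)}{t^2}
\leq\sum_{j\geq1}2^{-j}\Big(1+\frac{(\Lambda(t)+\sqrt j)^2}{4}\Big)
\leq1+\frac{(\Lambda(t)+\sqrt2)^2}{4}
\leq\frac{(6+\sqrt{\lambda(t)})^2}{4}.
\]
Set $M=t^2(6+\sqrt{\lambda(t)})^2/4$. If $\|x-y\|=t$, then
Proposition~\ref{p:ext}\ref{p:extii} yields
$t\|\nabla F(x)-\nabla F(y)\|\leq D_F(x,y)+M\leq2M$, which is
\eqref{e:upper}.

\ref{t:logii}: For rational $\theta\in\,]0,1/2[$ and $n\geq1$, let
$E_{\theta,n}$ be the closed set of all $f\in\FF_{0,1}(C)$ such that
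\begin{equation}
\label{e:E}
(\forall x,y\in C)(\forall t\in\,]0,1/n])\quad
t\|\nabla f(x)-\nabla f(y)\|-D_f(x,y)\leq\theta t^2\lambda(t)/2.
\end{equation}
Suppose that some extension $F$ of $f$ violates \eqref{e:lower}. By
\eqref{e:slow}, $\int_0^ts\lambda(s)ds\leq t^2\lambda(t)/2+t^2/4$. Hence
there is a rational $\theta<1/2$ such that
$D_F(u,x)\leq\theta t^2\lambda(t)/2$ whenever $t=\|u-x\|$ is small
enough. By Proposition~\ref{p:ext}\ref{p:extii}, $f\in E_{\theta,n}$ for
some $n$. It therefore suffices to show that $E_{\theta,n}$ has empty
interior.

Fix $f\in\FF_{0,1}(C)$ and $\varepsilon\in\,]0,1-2\theta[$, and take
$\rho$ from Proposition~\ref{p:insert}. Below, asymptotic relations refer
to $\delta\downarrow0$. Since slices are convex, there is a unit vector
$e_2$ whose slice of depth $\delta$ contains points $x$ and $y$ at
distance $\min\{\rho,\ell(\delta)\}/2$. Write the component of $x-y$
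orthogonal to $e_2$ as $re_1$, with $\|e_1\|=1$ and $r\geq0$. Then
$\|x-y\|-\delta\leq r\leq\|x-y\|$, and so
$\ln(r/\delta)=\lambda(\delta)+O(1)$. Set $\tau=\delta\lambda(\delta)$.
Then $\tau\to0$ and, using \eqref{e:slow},
\[
\ln(r/\tau)\sim\lambda(\delta)\sim\lambda(2\tau).
\]
Let $\pi(u)$ denote the depth of $u$ in the direction $e_2$, and define
$g\in\FF_{0,1}(C)$ by
\[
g(u)=\tau^2W\Big(\frac{\scal{u-x}{e_1}}{\tau},1+\frac{\pi(u)}{\tau}\Big).
\]
At $x$ and $y$, the arguments of $W$ are $(0,1+o(1))$ and
$(-r/\tau,1+o(1))$. The corresponding maximizers in Example~\ref{ex:W}
satisfy $s\to1$ and $s'\sim\tau/r$. Hence \eqref{e:W} and \eqref{e:DW}
give
\[
\|\nabla g(x)-\nabla g(y)\|\sim\tau\lambda(\delta)
\quad\text{and}\quad D_g(x,y)\sim\tau^2\lambda(\delta).
\]
Apply Proposition~\ref{p:insert} to $f$ and $g$ at the point $x$, and
test \eqref{e:E} for $\tilde f$ with $t=2\tau$. The left-hand side is
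asymptotic to $(1-\varepsilon)\tau^2\lambda(\delta)$, and the right-hand
side to $2\theta\tau^2\lambda(\delta)$. Thus
$\tilde f\notin E_{\theta,n}$ when $\delta$ is small. Since $\varepsilon$
can be taken arbitrarily small, $f$ is not an interior point of
$E_{\theta,n}$.
\end{proof}

\begin{corollary}
In the sense of Theorem~\ref{t:log}, the optimal modulus of continuity is
asymptotic to $K\beta t\ln(1/t)$, where $K=1/4$ if $C$ is a ball,
$K=1/2$ if $C$ is bounded and $\bdry C$ contains a nontrivial segment,
and $K=(p-1)/(2p)$ if $C$ is the open unit $\ell^p$ ball of
$\HH=\RR^N$ with $2\leq p<+\infty$.
\end{corollary}
\begin{proof}
For a ball of radius $r$, $\ell(t)=2\sqrt{2rt-t^2}$ when $t\leq r$. A
segment in $\bdry C$ lies in a supporting hyperplane, so in the second
case $\ell$ is bounded away from $0$. In the third case $\ell(t)$ is of
order $t^{1/p}$: the upper bound follows from Clarkson's inequality, and
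the lower bound from slicing in a coordinate direction.
\end{proof}

\begin{remark}
Some restriction such as boundedness is needed for a convex extension to
exist at all. A convex extension of $W$ from the half-plane $\eta>1$ must
majorize the tangent functions $(\xi,\eta)\mapsto\xi s+\eta\ln s-s^2/2$
for all $s>0$, and so it equals $+\infty$ wherever $\eta<0$. We do not
know for which unbounded sets $C$ every member of $\FF_{0,\beta}(C)$ has
a real-valued convex extension to $\HH$.
\end{remark}

\end{document}
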